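\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{de}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{A Direct Convergence Proof for Log-Linear Estimation from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Riezler's theorem on the Iterative Maximization
algorithm for log-linear models: the incomplete-data likelihood rises at every
step that does not start at a critical point, and every limit point of the
iterates is critical. Earlier proofs analyze an auxiliary function that the
step maximizes. We work with the update equation alone. A telescoping sum
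bounds the gain in likelihood from below by an explicit function of the step,
and both assertions follow from this bound in a few lines. The proof allows
infinitely many parses and unbounded property counts.
\end{abstract}

\renewcommand{\abstractname}{Zusammenfassung}
\begin{abstract}
Wir geben einen kurzen Beweis f\"ur Riezlers Satz \"uber Monotonie und
Konvergenz der iterativen Maximierung f\"ur log-lineare Modelle bei
unvollst\"andigen Daten. Eine Teleskopsumme liefert eine explizite untere
Schranke f\"ur den Zuwachs der Likelihood, aus der beide Aussagen unmittelbar
folgen.
\end{abstract}

\section{Introduction}

A probabilistic grammar that is trained on raw text must be fitted to sentences
whose parses are unknown. For log-linear models of constraint-based grammars,
Riezler \cite{Riezler:99,Riezler:thesis} solved this problem with the Iterative
Maximization (IM) algorithm, which combines the conditional expectations of the
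EM algorithm \cite{Dempster:77} with the improved iterative scaling update of
\cite{DDL:97}. His main result says that the algorithm is monotone and that its
limit points are fixed points or, equivalently, critical points of the
likelihood. Monotonicity and criticality of limit points were later obtained
for a variant with several scaling updates per iteration
\cite{Wang:03,Wang:12}.

The simplest argument known to us is the auxiliary-function argument, which
\cite{Riezler:99} adapts from \cite{DDL:97}. Its general form is Theorem~1 of
\cite{Razaviyayn:13}, and \cite{She:19} treats iterative scaling from the same
viewpoint. One constructs a function $A(\gamma,\lambda)$ of a step $\gamma$ and
a parameter vector $\lambda$. One verifies that it lies below the gain in
log-likelihood for every $\gamma$, vanishes at $\gamma=0$, has the same
derivative there as the gain, is continuous, and is concave in $\gamma$ with a
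unique maximizer\footnote{For smooth functions the third property follows from
the first two, see Proposition~1 of \cite{Razaviyayn:13}.}. One then compares
the actual step with all competing steps along a convergent subsequence,
concludes that the zero step maximizes $A$ in the limit, and transfers the
first-order condition from $A$ to the likelihood.

Our purpose is to replace these verifications and the comparison argument by
one inequality. Suppose that the sample has size $N$ and that $a_i>0$ is the
average expected count of the $i$-th property given the data. We show that an
IM step $\gamma$ raises the log-likelihood by at least
\begin{equation}\label{intro}
N\sum_i a_i\,\bigl(e^{-\gamma_i}-1+\gamma_i\bigr).
\end{equation}
Each term is positive unless $\gamma_i=0$, which gives monotonicity. The
log-likelihood cannot exceed $0$, so the steps tend to zero along any
convergent subsequence. In the limit the update equation then says that the
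gradient vanishes.

Proving convergence from an explicit gain is an old strategy. For complete
data it is applied to closed-form updates in \cite{Darroch:72,Collins:02}, and
to iterative scaling with a quadratic penalty in \cite{Huang:10}. We also keep
two standard estimates that occur in \cite{Riezler:99}: Jensen's inequality for
the unobserved data, as in \cite{Dempster:77}, and $\ln z\le z-1$, as in
\cite{DDL:97}. What we have not found in earlier work is the bound
\eqref{intro} for the implicitly defined update, and its proof by sorting and
telescoping. It needs neither a penalty nor a bound on the property counts.

Section~\ref{Model} fixes the model. Section~\ref{Estimation} recalls the
algorithm and illustrates the bound, and Sect.~\ref{Conclusion} concludes. The
formal statements and their proofs are in the appendix.

\section{A Log-Linear Model for Incomplete Data}\label{Model}

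We work in the setting of \cite{Riezler:99}, which has the following
ingredients:
\begin{itemize}
\item a sample $\Y$ of $N$ observed queries (sentences), where sums over $\Y$
count repetitions,
\item a finite or countably infinite set $\X$ of unobserved proof trees
(parses), partitioned into nonempty sets $X(y)$, one for each distinct query
$y$ in $\Y$,
\item a strictly positive initial distribution $p_0$ on $\X$,
\item property counts $\nu_1,\dots,\nu_n:\X\to\{0,1,2,\dots\}$, none of them
identically zero, with total $\nu_\#=\nu_1+\dots+\nu_n$.
\end{itemize}

\begin{de}
Put $Z(\lambda)=\sum_{x\in\X}e^{\lambda\cdot\nu(x)}p_0(x)$ and
$\Lambda=\{\lambda\in\R^n \mid Z(\lambda)<\infty\}$. For $\lambda\in\Lambda$,
the model and its log-likelihood are
\[
p_\lambda(x)=\frac{e^{\lambda\cdot\nu(x)}p_0(x)}{Z(\lambda)},\qquad
p_\lambda(y)=\sum_{x\in X(y)}p_\lambda(x),\qquad
L(\lambda)=\sum_{y\in\Y}\ln p_\lambda(y)\le 0 .
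\]
\end{de}

The parameter space $\Lambda$ is taken to be open, and limit points are
understood in $\Lambda$\footnote{Both conventions are implicit in
\cite{Riezler:99}, where $L$ is differentiated in all directions at every point
of $\Lambda$, and where limit points are asserted to be fixed by a map defined
on $\Lambda$. For finite $\X$ or bounded counts, $\Lambda=\R^n$.}.
We write $p_\lambda[f]$ for the expectation of $f$ under $p_\lambda$, and
$p_\lambda[f\mid y]$ for its conditional expectation on $X(y)$. The algorithm
involves two positive quantities for each property,
\[
a_i(\lambda)=\frac1N\sum_{y\in\Y}p_\lambda[\nu_i\mid y],\qquad
b_i(\lambda,t)=p_\lambda\bigl[\nu_i\,e^{t\nu_\#}\bigr].
\]

The sum $Z(\lambda)$ and its subsums over the sets $X(y)$ are power series in
$e^{\lambda_1},\dots,e^{\lambda_n}$ that converge throughout the open set
$\Lambda$. They are therefore smooth there and may be differentiated termwise.
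It follows that $a_i$ is finite and continuous, and that
\begin{equation}\label{gradient}
\partial_i L(\lambda)=N\bigl(a_i(\lambda)-b_i(\lambda,0)\bigr).
\end{equation}
Moreover $b_i$ is jointly continuous near every point $(\lambda,0)$, because
there $b_i(\lambda,t)=(\partial_iZ)(\lambda+t\one)/Z(\lambda)$ with
$\one=(1,\dots,1)$.

\section{Estimating Log-Linear Models from Incomplete Data}\label{Estimation}

\subsection{Parameter Updates}

\begin{de}[IM algorithm \cite{Riezler:99}]
The IM step at $\lambda\in\Lambda$ is the vector $\gamma$ that solves
\begin{equation}\label{update}
b_i(\lambda,\gamma_i)=a_i(\lambda),\qquad i=1,\dots,n .
\end{equation}
We put $\M(\lambda)=\lambda+\gamma$. An IM sequence starts at any
$\lambda^{(0)}\in\Lambda$ and obeys $\lambda^{(r+1)}=\M(\lambda^{(r)})$.
\end{de}

The solution is unique, since $b_i(\lambda,t)$ increases strictly in $t$ where
it is finite. In \cite{Riezler:99} the step is described both by
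\eqref{update} and as the maximizer of the auxiliary function. At the end of
the appendix we confirm that the two descriptions agree. We also show there
that the proof covers an exceptional case, possible only if $\Lambda\ne\R^n$,
in which \eqref{update} has no solution and only the second description
applies.

\subsection{Likelihood Gain}

The only obstacle to bounding the gain is the normalizing constant, which
couples all the parameters. A step multiplies the weight of a tree by one
factor $e^{\gamma_i}$ for each occurrence of property $i$. We apply these
factors one at a time, in order of increasing $|\gamma_i|$. When it is the turn
of $e^{\gamma_i}$, the product so far lies between $e^{-|\gamma_i|\nu_\#}$ and
$e^{|\gamma_i|\nu_\#}$. The effect of this factor is thus bounded in terms of
$\gamma_i$ alone, and the resulting expectation is exactly the one that
\eqref{update} evaluates. This yields \eqref{intro}.

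For illustration, suppose that $\nu_\#\equiv1$. Then
$e^{\gamma_i}=a_i/p_\lambda[\nu_i]$, and \eqref{intro} reduces to
$N\sum_i a_i\ln(a_i/p_\lambda[\nu_i])$, the relative-entropy bound familiar
from \cite{Darroch:72}. The ten-query example of \cite{Riezler:99} is of this
kind, with two properties and $a_1=(7+p_\lambda[\nu_1])/10$.
Table~\ref{Gain} compares the bound with the true gain in that example.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{c|l|l|c|c}
Iteration $r$ & $p_{\lambda^{(r)}}[\nu_1]$ & $a_1(\lambda^{(r)})$ &
Bound \eqref{intro} & $L(\lambda^{(r+1)})-L(\lambda^{(r)})$\\ \hline
0 & 0.5   & 0.75   & 1.30812 & 1.45196\\
1 & 0.75  & 0.775  & 0.01706 & 0.01881\\
2 & 0.775 & 0.7775 & 0.00018 & 0.00020
\end{tabular}
\end{center}
\caption{Guaranteed and actual gain of the IM algorithm}\label{Gain}
\end{table}

\section{Conclusion}\label{Conclusion}

Monotonicity and convergence of the IM algorithm both follow from the single
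bound \eqref{intro}. In contrast to \cite{DDL:97,Riezler:99,Razaviyayn:13}, the
argument never compares the step with any other step, and it has no auxiliary
function whose properties must be checked. It also says how much each step
gains, and it needs no special treatment of trees with $\nu_\#=0$.

The telescoping sum uses the fact that the $\nu_i$ count occurrences, as they
do in \cite{Riezler:99}. Whether real-valued properties admit an equally simple
bound is left for future work.

\appendix

\section{Monotonicity and Convergence: Propositions and Proofs}

Let $g(t)=e^{-t}-1+t$. This function vanishes at $0$, decreases strictly for
$t\le0$ and increases strictly for $t\ge0$.

The first lemma concerns the weight of a single tree\footnote{It can also be
deduced from the convexity bound of \cite{DDL:97} together with Bernoulli's
inequality. The proof below uses neither.}.

\begin{lemma}\label{Telescope}
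For every $\gamma\in\R^n$, pointwise on $\X$,
\[
e^{\gamma\cdot\nu}-1\;\le\;\sum_{i=1}^n(1-e^{-\gamma_i})\,\nu_i\,e^{\gamma_i\nu_\#}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $m=\nu_\#(x)$. Form a list $u_1,\dots,u_m$ with $\nu_i(x)$
copies of each $\gamma_i$, sorted so that $|u_1|\le\dots\le|u_m|$. The partial
sums $s_j=u_1+\dots+u_j$ satisfy $|s_j|\le m|u_j|$. Hence $s_j\le mu_j$ if
$u_j\ge0$, and $s_j\ge mu_j$ if $u_j<0$. Since $1-e^{-u_j}$ has the sign of
$u_j$, in both cases
\[
e^{s_j}-e^{s_{j-1}}=(1-e^{-u_j})\,e^{s_j}\le(1-e^{-u_j})\,e^{mu_j}.
\]
Now sum over $j$, using $s_0=0$ and $s_m=\gamma\cdot\nu(x)$.
\end{proof}

Averaging over the trees gives the bound \eqref{intro}.

\begin{lemma}\label{GainLemma}
If $\gamma$ is the IM step at $\lambda\in\Lambda$, then
$\lambda+\gamma\in\Lambda$ and
\[
L(\lambda+\gamma)-L(\lambda)\;\ge\;N\sum_{i=1}^n a_i(\lambda)\,g(\gamma_i).
\]
\end{lemma}

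\begin{proof}
Write $a_i=a_i(\lambda)$ and
$z=Z(\lambda+\gamma)/Z(\lambda)=p_\lambda[e^{\gamma\cdot\nu}]$. By
Lemma~\ref{Telescope} and \eqref{update},
\begin{equation}\label{normalizer}
z-1\le\sum_i(1-e^{-\gamma_i})\,a_i .
\end{equation}
In particular $z$ is finite, so $\lambda+\gamma\in\Lambda$. Since
$p_{\lambda+\gamma}(y)/p_\lambda(y)=p_\lambda[e^{\gamma\cdot\nu}\mid y]/z$,
Jensen's inequality, $\ln z\le z-1$ and \eqref{normalizer} give
\begin{align*}
L(\lambda+\gamma)-L(\lambda)
&=\sum_{y\in\Y}\ln p_\lambda[e^{\gamma\cdot\nu}\mid y]-N\ln z\\
&\ge N\sum_i\gamma_i\,a_i-N\sum_i(1-e^{-\gamma_i})\,a_i .\qedhere
\end{align*}
\end{proof}

The two theorems of \cite{Riezler:99} now follow. We begin with monotonicity.

\begin{theorem}[Monotonicity]\label{Monotonicity}
Every $\lambda\in\Lambda$ satisfies $L(\M(\lambda))\ge L(\lambda)$, and
\[
L(\M(\lambda))=L(\lambda)\iff\M(\lambda)=\lambda\iff\nabla L(\lambda)=0 .
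\]
\end{theorem}

\begin{proof}
By Lemma~\ref{GainLemma} the gain is positive if $\gamma\ne0$, and it is zero
if $\gamma=0$. By \eqref{update}, $\gamma=0$ holds exactly when
$b_i(\lambda,0)=a_i(\lambda)$ for all $i$. By \eqref{gradient} this means
$\nabla L(\lambda)=0$.
\end{proof}

At a maximum no positive gain is possible, which gives the next statement.

\begin{corollary}
$\M$ fixes every maximizer of $L$.
\end{corollary}

The main theorem is obtained by passing to the limit in the update equation.

\begin{theorem}[Convergence]\label{Convergence}
Every limit point $\bar\lambda$ of an IM sequence $\{\lambda^{(r)}\}$ satisfies
$\nabla L(\bar\lambda)=0$ and $\M(\bar\lambda)=\bar\lambda$.
\end{theorem}

\begin{proof}
Let $\gamma^{(r)}$ be the step at $\lambda^{(r)}$. The values
$L(\lambda^{(r)})$ are nondecreasing and at most $0$, so their increments tend
to $0$. By Lemma~\ref{GainLemma},
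$a_i(\lambda^{(r)})\,g(\gamma_i^{(r)})\to0$ for each $i$. Along a subsequence
with $\lambda^{(r)}\to\bar\lambda$ we have
$a_i(\lambda^{(r)})\to a_i(\bar\lambda)>0$, and therefore $\gamma_i^{(r)}\to0$.
In the limit \eqref{update} becomes $b_i(\bar\lambda,0)=a_i(\bar\lambda)$.
Thus the step at $\bar\lambda$ is zero, and by \eqref{gradient} so is the
gradient.
\end{proof}

Together with the continuity of $L$, the two theorems identify the limit of the
likelihood values.

\begin{corollary}\label{Values}
Along every IM sequence, $L(\lambda^{(r)})$ converges monotonically. If the
sequence has a limit point, the limit is the value of $L$ at a critical point.
\end{corollary}

This completes the proof. Two remarks relate it to the formulations in
\cite{Riezler:99}.

\paragraph{The step as a maximizer.}
The auxiliary function of \cite{Riezler:99} is
\[
A(\gamma,\lambda)=N\Bigl(1+\sum_i\gamma_i\,a_i(\lambda)
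-\sum_i p_\lambda\Bigl[\frac{\nu_i}{\nu_\#}\,e^{\gamma_i\nu_\#}\Bigr]\Bigr),
\]
where we read $0/0$ as $0$. Termwise integration gives
\[
A(\gamma,\lambda)-A(0,\lambda)
=N\sum_i\int_0^{\gamma_i}\bigl(a_i(\lambda)-b_i(\lambda,t)\bigr)\,dt ,
\]
so a solution of \eqref{update} is the unique maximizer.

As for existence, $b_i(\lambda,t)$ is a nonzero power series in $e^t$ with
nonnegative coefficients and no constant term. Let $e^T$ be its radius of
convergence. We have $T>t$ whenever $\lambda+t\one\in\Lambda$; in particular
$T>0$, and $T=\infty$ if $\Lambda=\R^n$. By monotone convergence and the
intermediate value theorem, the $i$-th equation is solvable unless $T<\infty$
and $b_i(\lambda,T)<a_i(\lambda)$. In that exceptional case the integral shows
that the maximizer has $\gamma_i=T$. The proofs above remain valid for such
steps, as we check at the three places where \eqref{update} was used.
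\begin{itemize}
\item Inequality \eqref{normalizer} holds, because $1-e^{-T}>0$ and
$b_i(\lambda,T)<a_i(\lambda)$.
\item In Theorem~\ref{Monotonicity}, the conditions $\gamma_i=0$ and
$b_i(\lambda,0)=a_i(\lambda)$ are still equivalent, because both fail.
\item In Theorem~\ref{Convergence}, the points
$\lambda^{(r)}+\gamma_i^{(r)}\one$ tend to $\bar\lambda$ along the subsequence,
so they eventually lie in $\Lambda$. From then on the steps of the subsequence
are not exceptional and satisfy \eqref{update}.
\end{itemize}

\paragraph{Scope of the conclusions.}
The last corollary of \cite{Riezler:99} states Corollary~\ref{Values} without
requiring a limit point, but the requirement cannot be dropped. Take three
trees, a uniform $p_0$ and two properties, and put $d=\lambda_1-\lambda_2$. Let
one query have two trees with count vectors $(1,0)$ and $(0,1)$, and let a
second query have one tree with count vector $(0,1)$. If each query is observed
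once, then $L=\ln(1+e^d)-2\ln(2+e^d)$. Its derivative in $d$ is
$-e^{2d}/((1+e^d)(2+e^d))<0$, so $L$ has no critical point at all.

Nor can ``critical point'' in Theorem~\ref{Convergence} be strengthened to
``local maximum'', the wording used informally in the body of
\cite{Riezler:99}. Give the first query the count vectors $(2,0)$ and $(0,2)$
and observe it three times. Give the second the vector $(1,1)$ and observe it
once. Then $L=3\ln(1-q)+\ln q$ with $q=1/(1+2\cosh d)$. As a function of $d$,
this has a strict local minimum at $0$, so the IM sequence that starts at
$\lambda=0$ stays at a point that is not a local maximum.

\end{document}
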